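\documentclass{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\I}{\mathcal{I}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Nonsmooth Implicit Differentiation without Clarke Jacobians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Training through nonsmooth implicit layers is justified by the implicit function theorem of Bolte, Le, Pauwels and Silveti-Falls: under an invertibility condition, a path differentiable equation has a path differentiable solution, and the usual formula yields a conservative Jacobian for it. We prove this theorem in about a page, starting from the definition of conservativity. Integration along a segment writes each increment of the equation as a matrix times the increment of the variable. Expanding one square then shows that a least-squares solution is exact. The proof needs no earlier inversion or fixed point theorem, and it dispenses with Clarke Jacobians, measurable selections, and the theorems of Rademacher and Fubini.
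\end{abstract}

\section{Introduction}

\paragraph{Differentiating through equations.}
Equilibrium networks \cite{bai} and optimization layers \cite{agrawal} define their output $y=G(x)$ by an equation $F(x,y)=0$ which is usually nonsmooth. In practice one takes a matrix $[A\ B]$ computed by backpropagation through $F$ and uses $-B^{-1}A$ as the derivative of $G$. Bolte, Le, Pauwels and Silveti-Falls \cite{blps} justified this rule by means of the conservative Jacobians of \cite{bp}. Their implicit function theorem has two parts. The \emph{calculus} \cite[Theorem 2]{blps} says that the rule is valid for any locally Lipschitz solution $G$. The \emph{existence} part \cite[Corollary 1]{blps} supplies such a solution from a condition at a single point.

\paragraph{The route through Clarke Jacobians.}
The calculus takes a few lines. Almost all of the work lies in the existence part, which \cite{blps} derives from four results.
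\begin{enumerate}
\item A conservative field is a gradient almost everywhere \cite[Theorem 1]{bp}. The proof uses a dense sequence of measurable selections and the theorems of Fubini and Rademacher.
\item A null set may be discarded in the definition of the Clarke Jacobian \cite{warga}.
\item Hence a convex-valued conservative Jacobian contains the Clarke Jacobian \cite[Theorem 1]{blps}.
\item Clarke's implicit function theorem \cite[Section 7.1]{clarkebook} therefore applies. It comes from his inverse function theorem \cite{clarke}, whose proof uses Fubini's theorem again, convex separation, and the calculus of generalized gradients.
\end{enumerate}
We know of no other proof in the literature. Later papers quote the result \cite[Theorem 2.6]{bps} or combine it with Clarke's theorem \cite[Proposition C.1]{wang}.

\paragraph{A direct route.}
The Clarke Jacobian is built from derivatives that exist almost everywhere, so it takes effort to learn from it what happens on a given segment, which is a null set. A conservative Jacobian describes the function on \emph{every} segment by definition. The route above gives up this information and then recovers it. We keep it, and what is left is a short computation in Euclidean space.

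\paragraph{Main contributions:} $\:$\\
\textbf{---} We give a self-contained proof of both parts of the theorem, with no additional hypothesis. Results 1--4 and their proofs are replaced by one identity, \eqref{eq:secant}, and one inequality, \eqref{eq:descent}. The saving lies entirely there: the chain rule computation for the calculus is that of \cite{blps}, and we do not claim to shorten it.

\noindent\textbf{---} We deduce the inverse function theorem, and point out a convexity hypothesis that has to be added to \cite[Corollary 2]{blps}.

\paragraph{Definitions and Notations.}
Vectors carry the Euclidean norm and matrices the operator norm. We write $\conv$ for the convex hull and $\rightrightarrows$ for set-valued maps. A matrix in $\R^{m\times(n+m)}$ is split as $[A\ B]$ with $B$ square, and $\I$ is the open set of those for which $B$ is invertible. Results of \cite{blps,bp,bps} are numbered as in the arXiv versions. Appendix~\ref{app:lexicon} lists the textbook facts that we use.

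\section{Implicit Functions from Secant Matrices}\label{sec:main}

\paragraph{Conservativity.}
Let $\Omega\subset\R^p$ be open and $F:\Omega\to\R^m$ locally Lipschitz. Following \cite{bp,blps}, a map $J_F:\Omega\rightrightarrows\R^{m\times p}$ is a \emph{conservative Jacobian} for $F$ when two conditions hold. First, it is locally bounded, with nonempty values and a graph closed in $\Omega\times\R^{m\times p}$. Second, for every absolutely continuous curve $\gamma:[0,1]\to\Omega$ and almost every $t$,
\begin{equation}\label{eq:chain}
\frac{d}{dt}F(\gamma(t))=M\dot\gamma(t)\qquad\text{for all }M\in J_F(\gamma(t)).
\end{equation}
One then says that $F$ is \emph{path differentiable}.

\paragraph{Increments along segments.}
To solve the equation we need only the following mean value property. Integration along segments already appears in \cite[Remark 3(d)]{bp}, and analogous statements are known for Clarke Jacobians \cite[Section 2.6]{clarkebook} and pseudo-Jacobians \cite[Theorem 2.2.2]{jl}.

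\begin{proposition}[Secant matrices]\label{prop:secant}
Let $J_F$ be a conservative Jacobian for $F$. Suppose that a compact convex set $K$ contains $J_F(w)$ for every $w$ in a segment $[z,z']\subset\Omega$. Then $F(z')-F(z)=M(z'-z)$ for some $M\in K$.
\end{proposition}

\paragraph{The implicit function theorem.}
In the next two statements, $\Omega\subset\R^n\times\R^m$ is open and $F:\Omega\to\R^m$ has a conservative Jacobian $J_F$. All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}[Implicit calculus, {\cite[Theorem 2]{blps}}]\label{th:calculus}
Let $G$ be a locally Lipschitz map from an open set $\U\subset\R^n$ to $\R^m$, with graph in $\Omega$. If $F(x,G(x))=0$ and $J_F(x,G(x))\subset\I$ for all $x\in\U$, then
\begin{equation}\label{eq:JG}
J_G(x):=\left\{-B^{-1}A:\ [A\ B]\in J_F(x,G(x))\right\}
\end{equation}
defines a conservative Jacobian for $G$.
\end{theorem}

\begin{theorem}[Conservative implicit function theorem, {\cite[Corollary 1]{blps}}]\label{th:implicit}
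Suppose that $F(\hat x,\hat y)=0$ and $\conv J_F(\hat x,\hat y)\subset\I$. Then there are open balls $\U$, $\V$ centered at $\hat x$, $\hat y$, with $\U\times\V\subset\Omega$, and a Lipschitz map $G:\U\to\V$ whose graph is the zero set of $F$ in $\U\times\V$. This map satisfies the hypotheses of Theorem~\ref{th:calculus}, so it is path differentiable with conservative Jacobian \eqref{eq:JG}.
\end{theorem}

The hypothesis in \cite{blps} is that $J_F(\hat x,\hat y)$ is convex and contained in $\I$, which implies the one above.

\begin{corollary}[Conservative inverse function theorem]\label{cor:inverse}
Let $\Phi$ map an open neighborhood of $0\in\R^m$ into $\R^m$, with $\Phi(0)=0$ and with a conservative Jacobian $J_\Phi$. If every matrix in $\conv J_\Phi(0)$ is invertible, then $\Phi$ restricts to a bijection between two open neighborhoods of $0$. Its inverse $\Psi$ is Lipschitz and has the conservative Jacobian $x\rightrightarrows\{B^{-1}:B\in J_\Phi(\Psi(x))\}$.
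\end{corollary}

\begin{remark}
(a) \textbf{(Origin of the ideas)} Solving a Lipschitz equation by least squares, and exploiting convexity through separation, are both ideas from Clarke's proof \cite{clarke}. He separates to prove injectivity, and treats the minimizer with generalized gradients. Here injectivity is read off the secant matrix, and the minimizer is tested in one direction. That direction is given by the shortest vector of a convex set, a standard device in nonsmooth descent methods, see e.g.\ \cite{goldstein}.

\noindent(b) \textbf{(Other inversion theorems)} Open mapping and inversion theorems based on sets of linear operators are known in much greater generality \cite{ioffe,fp,pales,jl,jlm}. After Proposition~\ref{prop:secant} one could appeal to a theorem of this kind, or to invariance of domain as is done for tame maps in \cite{fkp}. Either choice would leave the existence of a solution to a cited theorem. In the present setting \eqref{eq:descent} proves it directly.

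\noindent(c) \textbf{(On the need for convexity)} The function $\Phi(y)=|y|$ has a conservative Jacobian with $J_\Phi(0)=\{-1,1\}$ \cite[Remark 4]{bp}. Both elements are invertible, yet $\Phi$ has no local inverse and $|y|-x=0$ has no solution for $x<0$. So the convex hull cannot be removed from Theorem~\ref{th:implicit} or Corollary~\ref{cor:inverse}. In particular \cite[Corollary 2]{blps}, which is printed without a convexity hypothesis, needs the one from \cite[Corollary 1]{blps} on which its proof relies.

\noindent(d) \textbf{(Definable equations)} The graph of $G$ in Theorem~\ref{th:implicit} is the intersection of $F^{-1}(0)$ with a product of balls. Thus $G$ is semialgebraic, or definable, whenever $F$ is.
\end{remark}

\section{Conclusion}

Both parts of the conservative implicit function theorem come from the chain rule \eqref{eq:chain}. Applied to segments, it gives the existence, local uniqueness and Lipschitz continuity of the solution. Applied to curves in the graph of the solution, it gives the calculus. No comparison between conservative and Clarke Jacobians is needed.

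\begin{thebibliography}{99}\small

\bibitem{agrawal} A. Agrawal, B. Amos, S. Barratt, S. Boyd, S. Diamond, and J. Z. Kolter. Differentiable convex optimization layers. \emph{NeurIPS}, 2019.

\bibitem{bai} S. Bai, J. Z. Kolter, and V. Koltun. Deep equilibrium models. \emph{NeurIPS}, 2019.

\bibitem{blps} J. Bolte, T. Le, E. Pauwels, and A. Silveti-Falls. Nonsmooth implicit differentiation for machine learning and optimization. \emph{NeurIPS}, 2021. arXiv:2106.04350.

\bibitem{bp} J. Bolte and E. Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. \emph{Math. Program.}, 188:19--51, 2021. arXiv:1909.10300.

\bibitem{bps} J. Bolte, E. Pauwels, and A. Silveti-Falls. Differentiating nonsmooth solutions to parametric monotone inclusion problems. \emph{SIAM J. Optim.}, 34(1):71--97, 2024. arXiv:2212.07844.

\bibitem{clarke} F. H. Clarke. On the inverse function theorem. \emph{Pacific J. Math.}, 64(1):97--102, 1976.

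\bibitem{clarkebook} F. H. Clarke. \emph{Optimization and Nonsmooth Analysis}. Wiley, 1983.

\bibitem{fp} M. Fabian and D. Preiss. A generalization of the interior mapping theorem of Clarke and Pourciau. \emph{Comment. Math. Univ. Carolin.}, 28(2):311--324, 1987.

\bibitem{fkp} T. Fukui, K. Kurdyka, and L. Paunescu. Tame nonsmooth inverse mapping theorems. arXiv:0712.2476.

\bibitem{goldstein} A. A. Goldstein. Optimization of Lipschitz continuous functions. \emph{Math. Program.}, 13:14--22, 1977.

\bibitem{ioffe} A. D. Ioffe. Nonsmooth analysis: differential calculus of nondifferentiable mappings. \emph{Trans. Amer. Math. Soc.}, 266:1--56, 1981.

\bibitem{jlm} J. A. Jaramillo, S. Lajara, and \'O. Madiedo. Inversion of nonsmooth maps between Banach spaces. arXiv:1712.00565.

\bibitem{jl} V. Jeyakumar and D. T. Luc. \emph{Nonsmooth Vector Functions and Continuous Optimization}. Springer, 2008.

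\bibitem{pales} Z. P\'ales. Inverse and implicit function theorems for nonsmooth maps in Banach spaces. \emph{J. Math. Anal. Appl.}, 209:202--220, 1997.

\bibitem{wang} I. Wang, B. Van Parys, and B. Stellato. Learning decision-focused uncertainty sets in robust optimization. arXiv:2305.19225.

\bibitem{warga} J. Warga. Fat homeomorphisms and unbounded derivate containers. \emph{J. Math. Anal. Appl.}, 81:545--560, 1981.

\end{thebibliography}

\appendix

\section{Lexicon}\label{app:lexicon}

\paragraph{Curves.}
An absolutely continuous curve is differentiable almost everywhere and is the integral of its derivative. Composing it with a locally Lipschitz map gives another absolutely continuous curve.

\paragraph{Compactness.}
In finite dimension, the convex hull of a compact set is compact. A set-valued map on an open set is locally bounded with closed graph exactly when its graph over each compact subset is compact.

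\paragraph{Shortest vectors.}
If $v$ is the shortest vector of a nonempty compact convex set $C$, then
\begin{equation}\label{eq:short}
\langle w,v\rangle\ge\|v\|^2\qquad\text{for all }w\in C,
\end{equation}
because $s\mapsto\|v+s(w-v)\|^2$ has a nonnegative derivative at $s=0$.

\section{Results from Section~\ref{sec:main}}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:secant}]
Put $h=z'-z$. By \eqref{eq:chain}, the derivative $g(t)$ of $t\mapsto F(z+th)$ lies in the compact convex set $Kh$ for almost every $t\in[0,1]$. So does its mean $\mu=F(z')-F(z)$. Indeed, if $v$ is the shortest vector of $Kh-\mu$, then \eqref{eq:short} gives $\|v\|^2\le\int_0^1\langle g(t)-\mu,v\rangle\,dt=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:calculus}, following \cite{blps}]
Let $\gamma$ be an absolutely continuous curve in $\U$ and put $\eta=G\circ\gamma$. The curve $(\gamma,\eta)$ is absolutely continuous and $F$ vanishes on it. By \eqref{eq:chain}, at almost every time and for all $[A\ B]\in J_F(\gamma,\eta)$, we have $A\dot\gamma+B\dot\eta=0$, that is, $\dot\eta=-B^{-1}A\dot\gamma$.

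The values of $J_G$ are nonempty. Its graph over a compact set $S\subset\U$ is compact, being the image of the graph of $J_F$ over the compact set $\{(x,G(x)):x\in S\}$ under the continuous map $(x,y,[A\ B])\mapsto(x,-B^{-1}A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:implicit}]
Translate so that $(\hat x,\hat y)=(0,0)$. Since $\I$ is open, it contains the closed $\varepsilon$-neighborhood $K$ of $\conv J_F(0,0)$ for some $\varepsilon>0$. The set $K$ is compact and convex. Let $c\ge1$ bound $\|A\|$, $\|B\|$ and $\|B^{-1}\|$ on $K$. For some $\rho>0$, the set $Q=\{(x,y):\|x\|\le\rho,\ \|y\|\le\rho\}$ lies in $\Omega$ and $J_F(Q)\subset K$. Otherwise there would be matrices $M_k\in J_F(z_k)\setminus K$ with $z_k\to0$; they would be bounded, and a cluster point would belong to $J_F(0,0)$ while lying at distance at least $\varepsilon$ from it. Set
\[
\U=\{x:\|x\|<\rho/(2c^2)\},\qquad \V=\{y:\|y\|<\rho\}.
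\]

\emph{Secants.} By Proposition~\ref{prop:secant}, any two points of $Q$ satisfy
\begin{equation}\label{eq:secant}
F(x',y')-F(x,y)=A(x'-x)+B(y'-y)\qquad\text{for some }[A\ B]\in K.
\end{equation}
Solving for $y'-y$ gives
\begin{equation}\label{eq:lip}
\|y'-y\|\le c\,\|F(x',y')-F(x,y)\|+c^2\|x'-x\|.
\end{equation}

\emph{Least squares.} Fix $x\in\U$, let $y$ minimize $\|F(x,\cdot)\|$ on the closed ball $\overline{\V}$, and put $r=F(x,y)$. By \eqref{eq:secant}, $\|r\|\le\|F(x,0)\|\le c\|x\|$. Comparing $(x,y)$ with $(0,0)$ in \eqref{eq:lip} then gives $\|y\|\le2c^2\|x\|<\rho$, so $y\in\V$.

Let $v=B_0^Tr$ be the shortest vector of the compact convex set $\{B^Tr:[A\ B]\in K\}$. Choose $0<t\le1/c^2$ with $y-tv\in\V$. By \eqref{eq:secant}, $F(x,y-tv)=r-tBv$ for some $[A\ B]\in K$. The minimality of $y$ and \eqref{eq:short} give
\begin{equation}\label{eq:descent}
\|r\|^2\le\|r-tBv\|^2=\|r\|^2-2t\langle B^Tr,v\rangle+t^2\|Bv\|^2\le\|r\|^2-t\|v\|^2 .
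\end{equation}
Hence $v=0$, and $r=0$ because $B_0$ is invertible.

Thus $F(x,\cdot)$ has a zero $G(x)\in\V$ for every $x\in\U$. By \eqref{eq:lip} this zero is unique and $G$ is $c^2$-Lipschitz. Since $J_F(x,G(x))\subset K\subset\I$, Theorem~\ref{th:calculus} applies.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:inverse}]
Apply Theorem~\ref{th:implicit} at $(0,0)$ to $F(x,y)=\Phi(y)-x$, with the conservative Jacobian $J_F(x,y)=\{[-\Id\ \ B]:B\in J_\Phi(y)\}$. Then $\Phi$ maps the open set $\V\cap\Phi^{-1}(\U)$ bijectively onto $\U$, with inverse $\Psi=G$, and \eqref{eq:JG} is the stated formula.
\end{proof}

\end{document}
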